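# The Iterative Dual Active Set Algorithm for Proximal Linear Programs and the Restart Threshold $1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager's iterative Dual Active Set Algorithm rebuilds its active set whenever a ratio of two gradient norms is at most a parameter $\theta$. We ask when this happens only finitely often for proximal linear programs, in exact arithmetic. If each subproblem is either treated by one steepest ascent step or solved exactly, the number of restarts is finite for every problem if and only if $\theta\le1/\sqrt2$. In this range it is $O(n\kappa\log(2n\kappa))$, where $n$ is the number of columns and $\kappa$ bounds the condition numbers of the subproblems. If a fixed number $s\ge2$ of unpreconditioned conjugate gradient steps is used instead, no $\theta$ works for all problems, and the threshold has order $\kappa^{-1/2}$.

## 1 Introduction

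In [7] Hager proves that the Dual Active Set Algorithm (DASA) reaches a solution in finitely many steps when its subproblems are solved exactly. An implementation for linear programs (LPs) is developed in [2]. In [8] he introduces an iterative version with three changes. Each iteration opens with a steepest ascent step. The subproblems may be solved approximately. Finally, the active set is rebuilt as soon as the gradient norm of the current relaxed dual function is at most $\theta$ times that of the true dual function. We call this event a *restart*. The convergence theorem in [8] holds for every $\theta\in(0,1)$, but gives convergence only in the limit.

In this paper, we ask whether the restarts ever cease. In particular, does finite convergence return when the subproblems of the iterative DASA are solved exactly? For the proximal LPs of [8], the answer depends on $\theta$ in the following way.

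- Suppose that $\theta\le1/\sqrt2$, and that each subproblem receives either one steepest ascent step or an exact solve. Then there are $O(n\kappa\log(2n\kappa))$ restarts, whatever the cost, the right side, and the starting point. No nondegeneracy is assumed. With exact solves, the algorithm terminates (Section 3).
- If $\theta>1/\sqrt2$, there is a problem with 3 rows and 6 columns on which every opening step triggers a restart. The subproblem solver is never called, so no choice of solver or preconditioner helps (Section 4).
- If each subproblem receives a fixed number $s\ge2$ of conjugate gradient steps, then infinitely many restarts occur for every $\theta\le 1/\sqrt2$ as well, on a problem with $\kappa=O(\theta^{-2})$ (Section 5).

Earlier research on gradient ratio tests for degenerate problems includes the proportioning algorithms of Dostál [4] and of Dostál and Schöberl [5]. There finite termination is proved when the parameter in the test is tied to the square root of the condition number. Hager and Zhang [9, 10] show that their algorithms eventually stay in one phase, using a switching parameter that may be reduced during the run. Active set identification for degenerate primal-dual problems is studied in [3]. We are not aware of an earlier gradient ratio test for which one fixed parameter is proved to suffice on all degenerate problems, or for which the exact range of such parameters is known.

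Our proof follows the Rayleigh quotient of the error, which is a classical monotone quantity for linear gradient flows. It is not monotone under exact line searches. We show, however, that after a restart with $\theta\le1/\sqrt2$, no sequence of steepest ascent steps can raise it appreciably above its initial value. One ingredient is the fact, going back to Akaike [1] and Forsythe [6], that the reduction factors of steepest descent on a quadratic are monotone. We extend this fact to the growing Hessians of the DASA. The division of a run into stages, according to the scale of the data, is in the spirit of Vavasis and Ye [11].

## 2 DASA for proximal LPs

Let $A$ be an $m$ by $n$ matrix, and let $\delta,\epsilon>0$. For the LP $\min\{c^{\mathsf T}x: Ax=b,\ x\ge0\}$, the proximal Lagrangian of [8], with shifts $y$ and $\mu$, is
$$
\mathcal L(\lambda,x)=\frac\epsilon2\|x-y\|^2-\frac\delta2\|\lambda-\mu\|^2+c^{\mathsf T}x+\lambda^{\mathsf T}(b-Ax).\tag{2.1}
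$$
Norms are Euclidean and logarithms are natural. We put
$$
\sigma=\delta\epsilon,\qquad \kappa=1+\|A\|^2/\sigma,\qquad r(\lambda)=(A^{\mathsf T}\lambda-c+\epsilon y)/\sqrt\sigma .
$$
For a bound set $B\subset\{1,\dots,n\}$ with complement $F$, define
$$
\mathcal L(\lambda)=\min_{x\ge0}\mathcal L(\lambda,x),\qquad
\mathcal L_B(\lambda)=\min_{x_B\ge0}\mathcal L(\lambda,x),\qquad
\mathcal L^0_B(\lambda)=\min_{x_B=0}\mathcal L(\lambda,x).
$$
The dual function $\mathcal L$ has a unique maximizer $\lambda^*$. The problem is *degenerate* if some component of $r^*=r(\lambda^*)$ vanishes. Maximizing $\mathcal L_B^0$ amounts to solving a linear system with matrix $A_FA_F^{\mathsf T}+\sigma I$.

For (2.1), the algorithm of [8] with zero convergence tolerance is the following.

**Iterative Dual Active Set Algorithm**

- **Convergence test:** If $\nabla\mathcal L(\lambda_k)=0$, stop.
- **Dual initialization:** Put $j=0$, $\nu_0=\lambda_k$, and $B_0=\{i:r_i(\lambda_k)\le0\}$.
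- **Dual subiteration:** For $j=0$, let $\nu_1$ maximize $\mathcal L_{B_0}$ on the ray from $\nu_0$ in the direction $\nabla\mathcal L(\nu_0)$. For $j>0$, choose $\omega_j$ with $\mathcal L^0_{B_j}(\omega_j)\ge\mathcal L^0_{B_j}(\nu_j)$, and let $\nu_{j+1}$ maximize $\mathcal L_{B_j}$ on the segment $[\nu_j,\omega_j]$.
- **Constraint deletion:** Put $B_{j+1}=\{i\in B_j:r_i(\nu_{j+1})<0\}$.
- **Stopping criterion:** If
$$
\|\nabla\mathcal L_{B_j}(\nu_{j+1})\|\le\theta\,\|\nabla\mathcal L(\nu_{j+1})\|,\tag{2.2}
$$
then *restart*: put $\lambda_{k+1}=\nu_{j+1}$, increase $k$, and return to the convergence test. Otherwise, increase $j$ and return to the dual subiteration.

We write DASA($s$) when $\omega_j$ results from $s$ conjugate gradient steps for $\mathcal L^0_{B_j}$, started at $\nu_j$. In DASA(1), $\omega_j$ is the *Cauchy point*, the maximizer of $\mathcal L^0_{B_j}$ along its gradient. In DASA($\infty$), $\omega_j$ is the exact maximizer.

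The algorithm is unaffected by a translation of $\lambda$ or a positive scaling of $\mathcal L$. For the upper bounds, we move $\lambda^*$ to the origin and write $A$ for $A/\sqrt\sigma$, with columns $a_i$. Then $\kappa=1+\|A\|^2$ and $r(\lambda)=A^{\mathsf T}\lambda+r^*$. We minimize $f=(\mathcal L(\lambda^*)-\mathcal L)/\delta$, and we transform $\mathcal L_B$ and $\mathcal L_B^0$ in the same way. With $x^*=r^*_+$, the positive part of $r^*$, this gives
$$
\begin{aligned}
f(\lambda)&=\tfrac12\|\lambda\|^2+\tfrac12\|r(\lambda)_+\|^2-\tfrac12\|x^*\|^2-\lambda^{\mathsf T}Ax^*,\\
f_B(\lambda)&=f(\lambda)+\tfrac12\sum_{i\notin B}\min\{r_i(\lambda),0\}^2,\\
f_B^0(\lambda)&=f_B(\lambda)-\tfrac12\sum_{i\in B}r_i(\lambda)_+^2 .
\end{aligned}\tag{2.3}
$$
These functions are 1-strongly convex, with $\kappa$-Lipschitz gradients.

Let $g_j=\nabla f_{B_j}(\nu_j)$, and let $H_j$ be the Hessian of $f^0_{B_j}$. Since the bound sets shrink between restarts,
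$$
I\preceq H_j\preceq H_{j+1}\preceq\kappa I.
$$
Since $r_i(\nu_j)\le0$ for $i\in B_j$, we have $g_j=\nabla f^0_{B_j}(\nu_j)$. The functions $f$ and $f_{B_0}$ have the same value and gradient at $\nu_0$. So do $f_{B_j}$ and $f_{B_{j+1}}$ at $\nu_{j+1}$.

Call step $j$ a *gradient step* if $j=0$ or if $\omega_j$ is the Cauchy point. Along the ray $\nu_j-tg_j$, the difference $f_{B_j}-f^0_{B_j}$ is nondecreasing. Hence the minimizer of $f_{B_j}$ on this ray does not lie beyond the Cauchy point. Every gradient step therefore satisfies
$$
\nu_{j+1}=\nu_j-t_jg_j,\qquad g_{j+1}^{\mathsf T}g_j=0,\qquad 0<t_j\le\frac{\|g_j\|^2}{g_j^{\mathsf T}H_jg_j}\le1 .\tag{2.4}
$$

## 3 DASA with steepest ascent or exact subproblems

**Theorem 3.1** *Apply the iterative DASA to (2.1) with $0<\theta\le1/\sqrt2$. Assume that each $\omega_j$ is either the Cauchy point or the exact maximizer of $\mathcal L^0_{B_j}$; the two choices may be mixed arbitrarily. Then, for all $b,c,y,\mu$, and $\lambda_0$, the number of restarts is at most*
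$$
(n+1)\,\kappa\,(54+16\log\kappa+\log n).
$$

**Proof** The proof has 7 steps. Steps I and II are valid for any $\theta$ and any choice of the $\omega_j$. We consider only iterations that end in a restart, and we denote the subiterates of iteration $k$ by $\nu_0=\lambda_k,\dots,\nu_q=\lambda_{k+1}$.

I. *Monotonicity*:
Put $L_k=\sqrt{2f(\lambda_k)}$ and $\ell_j=\sqrt{2f_{B_j}(\nu_j)}$. The line searches, together with $f_B(\lambda)\ge f(\lambda)\ge\frac12\|\lambda\|^2$, give
$$
L_k=\ell_0\ge\ell_1\ge\dots\ge\ell_q\ge L_{k+1},\qquad\|\nu_j\|\le\ell_j .
$$
A gradient step does at least as well as the step length $1/\kappa$, so it satisfies
$$
\ell_{j+1}^2\le\ell_j^2-\|g_j\|^2/\kappa .\tag{3.1}
$$
By strong convexity, $\|\nabla f(\lambda_k)\|\ge L_k$. Taking $j=0$ in (3.1), we obtain
$$
L_{k+1}^2\le(1-1/\kappa)L_k^2 .\tag{3.2}
$$

II. *Stages*:
Associate with iteration $k$ the quantities
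$$
J=\{i:|r_i^*|\le\|a_i\|L_k\},\qquad\Delta=\sqrt\kappa\,\|r_J^*\| .
$$
The set $J$ can only shrink as $k$ grows. Hence the iterations fall into at most $n+1$ *stages*, on each of which $J$ and $\Delta$ are constant. By the definition of $J$,
$$
\Delta\le\kappa\sqrt n\,L_k .\tag{3.3}
$$

Call $B$ *admissible* if, for each $i\notin J$, we have $i\in B$ exactly when $r_i^*<0$. If $i\notin J$ and $\|\lambda\|\le L_k$, then $r_i(\lambda)$ is nonzero and has the sign of $r_i^*$. Thus every $B_j$ in iteration $k$ is admissible.

By (2.3),
$$
f_B^0(\lambda)=\tfrac12\lambda^{\mathsf T}(I+A_FA_F^{\mathsf T})\lambda+p^{\mathsf T}\lambda+\tfrac12(\|r_F^*\|^2-\|x^*\|^2),\qquad p=A_Fr_F^*-Ax^* .
$$
For admissible $B$, only indices in $J$ contribute to $p$ and to the constant term. So $\|p\|\le\Delta$, and the constant term is at most $\Delta^2/2$. In particular,
$$
g_j=H_j\nu_j+p_j,\qquad\|p_j\|\le\Delta .\tag{3.4}
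$$
If $B$ is admissible and $\|\lambda\|\le L_k$, then $B'=\{i\in B:r_i(\lambda)<0\}$ is admissible and $f_B(\lambda)=f^0_{B'}(\lambda)$. Therefore
$$
\sqrt{2f_B(\lambda)}\le\sqrt\kappa\,\|\lambda\|+\Delta .\tag{3.5}
$$

III. *Far iterations*:
Let $K=2^{19}\kappa^7$. Call iteration $k$ *far* if $L_{k+1}>K\Delta$. In steps III–VI we consider a far iteration.

If some $\omega_j$ were exact, then $\|\omega_j\|=\|H_j^{-1}p_j\|\le\Delta\le L_k$. By (3.5), we would have $L_{k+1}\le(\sqrt\kappa+1)\Delta$, a contradiction. Hence all the steps are gradient steps.

By (3.5) and (3.4), $\|\nu_j\|\ge(\ell_j-\Delta)/\sqrt\kappa$ and $\|g_j\|\ge\|\nu_j\|-\Delta$. Since $\ell_j>K\Delta$, both norms are at least $\ell_j/(2\sqrt\kappa)$. Now (3.1) gives $\ell_{j+1}\le(1-1/(8\kappa^2))\ell_j$. Setting $\eta_j=\Delta/\|\nu_j\|$ and summing a geometric series, we find
$$
\sum_{j=0}^q\eta_j\le\frac{16\kappa^{5/2}\Delta}{\ell_q}\le2^{-15}\kappa^{-4}.\tag{3.6}
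$$
Define
$$
N_j=\|\nu_j\|^2,\qquad\phi_j=\nu_j^{\mathsf T}g_j,\qquad P_j=\phi_j^2/\|g_j\|^2,\qquad Q_j=N_j-P_j .
$$
Thus $P_j$ and $Q_j$ are the squared lengths of the components of $\nu_j$ parallel and orthogonal to $g_j$. By (3.4),
$$
\phi_j\ge(1-\eta_j)N_j\ge N_j/2,\qquad\|g_j\|\le2\kappa\|\nu_j\| .\tag{3.7}
$$

IV. *The effect of a restart*:
For $\lambda\ne0$, define the reciprocal Rayleigh quotient
$$
W(\lambda)=\frac{\|\lambda\|^2}{\lambda^{\mathsf T}\nabla f(\lambda)}\in[1/\kappa,1].
$$
Let $g=\nabla f(\nu_q)$ and $\phi=\nu_q^{\mathsf T}g>0$. By (2.3), $g_q-g=Aw$, where $w_i=\min\{r_i(\nu_q),0\}$ for $i\notin B_q$ and $w_i=0$ otherwise. The support of $w$ lies in $J$.

The criterion (2.2) says that $\|g_q\|\le\|g\|/\sqrt2$. Hence
$$
\sqrt\kappa\,\|w\|\ge\|g\|-\|g_q\|\ge\max\left\{\tfrac14\|g\|,\ (\sqrt2-1)\|g_q\|\right\}.
$$
Since $\|g\|\ge L_{k+1}>K\Delta$, we have $\|w\|\ge2\|r_J^*\|$. It follows that
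$$
\phi_q-\phi=(r(\nu_q)-r^*)^{\mathsf T}w\ge\tfrac12\|w\|^2\ge\frac{\|g_q\|^2}{12\kappa}\ge\frac{\phi_q^2}{12\kappa N_q}.
$$
Multiplying by $N_q/(\phi\phi_q)$ and using $\phi\le\phi_q$ gives
$$
W(\lambda_{k+1})\ge\frac{N_q}{\phi_q}+\frac1{12\kappa}.\tag{3.8}
$$
Moreover,
$$
\phi^2\le\phi_q^2\le N_q\|g_q\|^2\le\tfrac12N_q\|g\|^2 .
$$
In other words, the next iteration begins with $P_0\le Q_0$. This is where the value $1/\sqrt2$ is essential.

V. *Two inequalities for gradient steps*:
Fix $j<q$. We omit the index $j$ and use a prime for the index $j+1$. Put
$$
\beta=\nu'^{\mathsf T}g/\phi=1-t\|g\|^2/\phi<1 .
$$
The step multiplies the component of $\nu$ along $g$ by $\beta$, and $g'$ is orthogonal to $g$. Therefore
$$
N'=\beta^2P+Q,\qquad P'\le Q .\tag{3.9}
$$

We first show that
$$
\phi'\le(\beta+8\kappa\eta)\phi .\tag{3.10}
$$
Write $r=r(\nu)$ and $g=\nu+A(x-x^*)$, where $x_i=r_i$ for $i\notin B_j$ and $x_i=(r_i)_+$ for $i\in B_j$. Define $r'$ and $x'$ by the same formulas at $\nu'$. Since $\phi'=\nu^{\mathsf T}g'$ by (2.4),
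$$
\phi'-\beta\phi=\sum_i\left[(r_i-r_i^*)(x_i'-x_i^*)-(r_i'-r_i^*)(x_i-x_i^*)\right].
$$
The terms with $i\notin J$ vanish by step II. Each remaining term equals
$$
(r_ix_i'-r_i'x_i)+x_i^*(r_i'-r_i)-r_i^*(x_i'-x_i).
$$
The first parenthesis is zero for $i\notin B_j$. It is nonpositive for $i\in B_j$, since then $x_i=0$ and $r_i\le0\le x_i'$. Also $|x_i'-x_i|\le|r_i'-r_i|$. Hence, by (2.4) and (3.7),
$$
\phi'-\beta\phi\le2\|r_J^*\|\,\|r'-r\|\le2\Delta\|g\|\le8\kappa\eta\phi ,
$$
which is (3.10).

Next we show that, if $j+1<q$ and $\beta\ge0$, then
$$
\beta'\phi'\ge(\beta^2-16\kappa\eta)\phi .\tag{3.11}
$$
Since $\|g'\|^2=g'^{\mathsf T}(g'-\beta g)$, the bound on $t'$ in (2.4) and the Cauchy–Schwarz inequality give
$$
(1-\beta')\phi'=t'\|g'\|^2\le\frac{\|g'\|^4}{g'^{\mathsf T}H'g'}\le(g'-\beta g)^{\mathsf T}(H')^{-1}(g'-\beta g).
$$
We expand the right side. We have $(H')^{-1}\preceq H^{-1}$, and by (3.4), the vectors $H^{-1}g$ and $(H')^{-1}g'$ lie within $\Delta$ of $\nu$ and $\nu'$. Thus
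$$
(1-\beta')\phi'\le\phi'-\beta^2\phi+\Delta(\|g'\|+3\|g\|).
$$
By (3.9), $N'\le N$, so (3.7) bounds the last term by $16\kappa\eta\phi$. This proves (3.11).

VI. *The effect of the gradient steps*:
Assuming that $P_0\le Q_0$, we show that
$$
\frac{N_q}{\phi_q}\ge W(\lambda_k)-\frac1{24\kappa}.\tag{3.12}
$$
Put $\zeta_j=256\kappa^3\eta_j$. By (3.6), $\sum_j\zeta_j\le1/(128\kappa)$. Whenever $\beta_j\ge1/(4\kappa)$, inequalities (3.10) and (3.11) yield
$$
\phi_{j+1}\le(1+\zeta_j)\beta_j\phi_j,\qquad\beta_{j+1}\ge(1-2\zeta_j)\beta_j ,\tag{3.13}
$$
the second for $j+1<q$.

By (3.9), $N_1\ge Q_0\ge N_0/2$. Since $\phi_0\le\kappa N_0$, it follows from (3.10) and (3.7) that
$$
\beta_0\ge\frac{1-\eta_1}{2\kappa}-8\kappa\eta_0\ge\frac1{3\kappa}.
$$
By induction, $\beta_j\ge1/(4\kappa)$ for every $j<q$. Hence (3.13) holds throughout the iteration.

Now define
$$
U_j(\xi)=\frac{\xi P_j+Q_j/\xi}{\phi_j},\qquad\text{and, for } j<q,\qquad\Psi_j=\min_{\beta_j\le\xi\le1}U_j(\xi).
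$$
Since $P_0\le Q_0$, the function $U_0$ is nonincreasing on $(0,1]$. Thus $\Psi_0=U_0(1)=W(\lambda_k)$.

Let $\xi\in[\beta_j,1]$. The expression $\xi P+(N_{j+1}-P)/\xi$ is nonincreasing in $P$. So (3.9) and (3.13) give
$$
U_{j+1}(\xi)\ge\frac{\xi Q_j+\beta_j^2P_j/\xi}{(1+\zeta_j)\beta_j\phi_j}=\frac{U_j(\beta_j/\xi)}{1+\zeta_j}\ge\frac{\Psi_j}{1+\zeta_j},\tag{3.14}
$$
because $\beta_j/\xi$ also lies in $[\beta_j,1]$. If instead $\beta_{j+1}\le\xi<\beta_j$, then
$$
U_{j+1}(\xi)\ge(\xi/\beta_j)\,U_{j+1}(\beta_j)\ge(1-2\zeta_j)\,U_{j+1}(\beta_j).
$$
Consequently, $\Psi_{j+1}\ge(1-3\zeta_j)\Psi_j$ for $j+1<q$. Applying (3.14) with $j=q-1$ and $\xi=1$, we conclude that
$$
N_q/\phi_q\ge\Big(1-3\sum_j\zeta_j\Big)W(\lambda_k).
$$
Since $W\le1$, this implies (3.12).

VII. *Counting*:
Within a stage, the far iterations come first, since $L_k$ decreases. By step IV, each of them except possibly the first has $P_0\le Q_0$. For these iterations, (3.8) and (3.12) give
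$$
W(\lambda_{k+1})\ge W(\lambda_k)+\frac1{24\kappa}.
$$
Since $0<W\le1$, a stage contains at most $24\kappa+1$ far iterations.

The first iteration of the stage that is not far ends with $L_{k+1}\le K\Delta$. If $\Delta=0$, the algorithm stops. Otherwise, (3.2) and (3.3) show that at most $2+2\kappa\log(K\kappa\sqrt n)$ iterations of the stage are not far. In total, a stage has at most $\kappa(54+16\log\kappa+\log n)$ iterations. There are at most $n+1$ stages. □

**Corollary 3.2** *For (2.1) with $0<\theta\le1/\sqrt2$, DASA($\infty$) terminates at $\lambda^*$, solving at most $n+1$ linear systems per iteration. DASA(1) either terminates, or converges to $\lambda^*$ with an eventually constant bound set $B$. In the latter case, $\lambda^*$ maximizes $\mathcal L_B^0$.*

**Proof** Suppose that $\omega_j$ is exact and $B_{j+1}=B_j$. Then $f_{B_j}=f^0_{B_j}$ near $\nu_{j+1}$, so $\nu_{j+1}=\omega_j$, and the left side of (2.2) vanishes. Hence every solve is followed by a deletion or a restart. With Theorem 3.1, this proves the first claim.

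If DASA(1) does not terminate, then its last iteration has infinitely many steps, and the nested sets $B_j$ are eventually equal to some $B$. By (3.1), $g_j\to0$. Since (2.2) always fails, $\nabla f(\nu_j)\to0$ as well. Thus $\nu_j\to\lambda^*$ and $\nabla f_B^0(\lambda^*)=0$. □

## 4 DASA above the threshold

Our examples use functions of the form
$$
f(\lambda)=\tfrac12\lambda^{\mathsf T}M\lambda+\tfrac12\sum_{i=1}^p(a_i^{\mathsf T}\lambda)_+^2,\qquad M\succeq\delta I .\tag{4.1}
$$
Such a function arises from (2.1) as follows. Write $M-\delta I=CC^{\mathsf T}$, and take
$$
A=[a_1,\dots,a_p,C],\quad y=(0,R\mathbf 1),\quad b=Ay,\quad c=0,\quad\mu=0,\quad\epsilon=1 .
$$
On any given bounded set, the columns of $C$ are free if $R$ is large enough, and then $-\mathcal L$ equals (4.1) up to a constant. The function $f_B$ is obtained by dropping the positive part for $i\notin B$. The solution is $\lambda^*=0$.

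**Theorem 4.1** *For each $\theta\in(1/\sqrt2,1)$, there are a problem (2.1) with $m=3$ and $n=6$ and a starting point for which the iterative DASA never terminates and (2.2) holds at $j=0$ in every iteration. Thus no $\omega_j$ is ever computed. Such problems exist with arbitrarily large $\kappa$ and with*
$$
\|\lambda_{2k}-\lambda^*\|\ge(1-C_\theta/\kappa)^k\|\lambda_0-\lambda^*\|\quad\text{for all }k,
$$
*where $C_\theta$ depends only on $\theta$.*

**Proof** The proof has 4 steps. We construct a cycle of gradient steps for a quadratic. We then add four columns that make each line search end at the next point of the cycle.

I. *A cycle for a quadratic*:
Choose $\alpha\in(0,1)$ and $V>1$ such that
$$
\frac{1+\alpha^{-2}}{1+\alpha^2+V^2}<\theta^2,\qquad\frac{1+(\alpha^2+V^2)^{-1}}{1+\alpha^2}<\theta^2 .\tag{4.2}
$$
Since $\theta^2>1/2$, this is possible with $\alpha$ near 1 and $V$ large.

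Below we take $T$ large and then $\delta$ small. Let $\pi(h)=(1-Th)(1-h)$ and $\rho=\pi(\delta)\in(0,1)$. Let $h_2<h_3$ be the roots of $\pi(h)=-\rho$; they lie in $(1/T,1)$. Put
$$
M=\operatorname{diag}(\delta,h_2,h_3),\qquad S=\operatorname{diag}(1,-1,-1),
$$
so that $\pi(M)=\rho S$. Let $t_k=T$ for even $k$ and $t_k=1$ for odd $k$. Define
$$
\lambda_0=M^{-1}\Big(1,\ \alpha,\ \frac V{1-Th_3}\Big),\qquad g_k=M\lambda_k,\qquad\lambda_{k+1}=\lambda_k-t_kg_k .
$$
Then $\lambda_{k+2}=\rho S\lambda_k$.

Given a parameter $\eta$, let $\tilde g_{k+1}$ be the vector of least norm such that
$$
\tilde g_{k+1}^{\mathsf T}g_k=0,\qquad(g_{k+1}-\tilde g_{k+1})^{\mathsf T}(\lambda_k+\eta\lambda_{k+1})=0 .\tag{4.3}
$$
Put $q_k=g_{k+1}-\tilde g_{k+1}$. Note that $q_{k+2}=\rho Sq_k$.

II. *Strict inequalities for $\eta=0$*:
We claim that, for suitable $T$ and all small $\delta$,
$$
\|\tilde g_{k+1}\|<\theta\|g_{k+1}\|,\qquad q_k^{\mathsf T}\lambda_{k+i}<0\quad(i=1,2,3).\tag{4.4}
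$$
It suffices to treat $k=0$ and $k=1$.

As $\delta\to0$, we have $\delta\lambda_k\to(1,0,0)$ and $g_k\to(1,u_k)$, where $0\ne u_k\in\mathbf R^2$ and $u_{k+2}=-u_k$. In particular, the two constraints in (4.3) are independent. Moreover,
$$
\tilde g_{k+1}\to(1,-u_k/\|u_k\|^2),\qquad q_k\to(0,\ u_{k+1}+u_k/\|u_k\|^2).
$$
Hence
$$
\frac{\|\tilde g_{k+1}\|^2}{\|g_{k+1}\|^2}\to\frac{1+\|u_k\|^{-2}}{1+\|u_{k+1}\|^2}.\tag{4.5}
$$
Since $q_k^{\mathsf T}\lambda_k=0$, we have $-q_k^{\mathsf T}\lambda_{k+i}=\sum_{l=k}^{k+i-1}t_lq_k^{\mathsf T}g_l$. For $i=1,2,3$, these sums tend to
$$
t_kX_k,\qquad t_kX_k+t_{k+1}Y_k,\qquad t_{k+1}Y_k,
$$
where
$$
X_k=1+u_k^{\mathsf T}u_{k+1},\qquad Y_k=\|u_{k+1}\|^2+u_k^{\mathsf T}u_{k+1}/\|u_k\|^2 .
$$

Now let $T\to\infty$. Then $Th_2\to2$ and $h_3\to1$, so $u_0\to(\alpha,0)$ and $u_1\to(-\alpha,V)$. The right sides of (4.5) tend to the two ratios in (4.2). Also
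$$
X_0\to1-\alpha^2,\quad Y_0\to\alpha^2+V^2-1,\quad X_1\to1+\alpha^2,\quad Y_1\to\alpha^2+\frac{\alpha^2}{\alpha^2+V^2}.
$$
All four limits are positive. We fix a large $T$, and the claim follows.

III. *A perturbation*:
Keep $\lambda_0$, $\delta$, and $T$ fixed, and regard $\lambda_1,\rho,h_2,h_3$ as six scalar unknowns. Define $\lambda_{k+2}=\rho S\lambda_k$ and $g_k=(\lambda_k-\lambda_{k+1})/t_k$, and define $q_k$ through (4.3). Consider the six smooth equations
$$
g_k=M\lambda_k+\eta q_k,\qquad k=0,1 .\tag{4.6}
$$
Step I gives a solution for $\eta=0$. For $\eta=0$, the first equation reads $\lambda_1=(I-TM)\lambda_0$. After $\lambda_1$ is eliminated, the second reads $(\pi(M)-\rho S)\lambda_0=0$. Its Jacobian with respect to $(\rho,h_2,h_3)$ is triangular. The diagonal entries are the components of $\lambda_0$ multiplied by $-1$, $\pi'(h_2)$, and $\pi'(h_3)$, and none of them vanishes.

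By the implicit function theorem, (4.6) has a solution for small $\eta>0$ that still satisfies (4.4), $0<\rho<1$, and $h_2,h_3>\delta$. By symmetry, (4.6) then holds for all $k$.

IV. *The four columns*:
Put $a_k=q_k/(-q_k^{\mathsf T}\lambda_{k+1})^{1/2}$. Since $a_{k+2}=Sa_k$, this sequence has period 4. Use its four terms in (4.1). The matrix $C$ needs only two columns, so $n=6$.

By (4.3) and (4.4),
$$
a_ka_k^{\mathsf T}\lambda_k=\eta q_k,\qquad a_ka_k^{\mathsf T}\lambda_{k+1}=-q_k .
$$
Moreover, $a_k^{\mathsf T}\lambda_l$ is positive if $l\equiv k\pmod4$ and negative otherwise. So $a_k$ is the only one of the four columns that is free at $\lambda_k$, and (4.6) says that $\nabla f(\lambda_k)=g_k$. In iteration $k$,
$$
\nabla f_{B_0}(\lambda_{k+1})=g_{k+1}+a_ka_k^{\mathsf T}\lambda_{k+1}=\tilde g_{k+1}.
$$
This vector is orthogonal to $g_k$, so the opening line search ends at $\lambda_{k+1}$. By (4.4), the criterion (2.2) holds there.

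Finally, step II shows that the $a_k$ stay bounded as $\delta\to0$, provided that $\eta$ is chosen small enough for each $\delta$. Hence $\kappa$ has order $1/\delta$, while $1-\rho=O(\delta)$, with constants depending only on $\theta$. Since $\|\lambda_{2k}\|=\rho^k\|\lambda_0\|$, the last assertion follows. □

The example is degenerate, but the threshold also matters for nondegenerate problems. Replace the zero components of $y$ by small positive numbers, and keep $b=Ay$. The new problem is nondegenerate, with the same $A$ and $\kappa$. All the inequalities used above are strict, so any prescribed number of restarts survives a small enough change. Thus, for $\theta>1/\sqrt2$, no bound in terms of $n$ and $\kappa$ holds even for nondegenerate problems.

With exact solves, the failure can also be avoided by omitting the test (2.2) at $j=0$. Every iteration then contains a solve, so no iteration is far, and the bound of Theorem 3.1 holds for every $\theta$.

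## 5 DASA with truncated conjugate gradients

For a general subproblem solver, we have the following analogue of the conditions in [4, 5].

**Proposition 5.1** *For (2.1) with $0<\theta<\kappa^{-1/2}$, the iterative DASA restarts finitely often, however the $\omega_j$ are chosen.*

**Proof** We use the normalization of Section 2 and steps I and II of the proof of Theorem 3.1. If there are infinitely many restarts, then $L_k\to0$, so eventually $\Delta=0$. At any later restart point $\lambda\ne0$, the two gradients in (2.2) are $\tilde H\lambda$ and $H\lambda$. Here $\tilde H$ and $H$ are the Hessians for the old and new bound sets, and $I\preceq H\preceq\tilde H\preceq\kappa I$. Then
$$
\|H\lambda\|^2\le\kappa\lambda^{\mathsf T}H\lambda\le\kappa\lambda^{\mathsf T}\tilde H\lambda\le\kappa\|\tilde H\lambda\|^2 ,
$$
which contradicts (2.2). □

Theorem 3.1 removes the dependence on $\kappa$ from this condition when $s=1$ or $s=\infty$. For every intermediate $s$, the dependence is necessary.

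**Theorem 5.2** *For each integer $s\ge2$ there is a constant $C_s$ with the following property. For each $\theta\in(0,1/\sqrt2]$, there are a problem (2.1) with $m=s+1$, $n=s+3$, and $\kappa\le C_s\theta^{-2}$, and a starting point, for which DASA($s$) restarts infinitely often.*

**Proof** Put $V=21/\theta$ and $h=V^2/\tau$. All limits are taken as $\tau\to0$. These limits, and all implied constants, depend on $s$ but are uniform in $\theta$. We call the first two components of a vector in $\mathbf R^{s+1}$ its *head*, and the others its *tail*. The proof has 3 steps.

I. *The steps for a quadratic*:
Let
$$
\bar a=(-2/5,\,2),\qquad\bar H=\operatorname{diag}(1,3)+\bar a\bar a^{\mathsf T},\qquad H=\operatorname{diag}(\bar H,h,2h,\dots,(s-1)h).
$$
Put $g=(5,3,V,\dots,V)$ and $\lambda_0=H^{-1}g$. The head of $\lambda_0$ is $(5,1)$, and its tail is $O(V/h)$. For the quadratic $\frac12\lambda^{\mathsf T}H\lambda$, let $\nu=\lambda_0-tg$ be the Cauchy point. Let $\omega$ result from $s$ conjugate gradient steps started at $\nu$.

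A direct calculation gives
$$
ht=\frac{34+(s-1)V^2}{68/h+s(s-1)V^2/2}=\frac2s+\frac{68+o(1)}{s(s-1)V^2}.
$$
Since $V>29$, each tail component $(1-iht)V$ of $H\nu$ has magnitude at least a positive constant times $1/V$. The head of $H\nu$ is $(5,3)+O(1/h)$.

Apply to $H\nu$ the Lagrange polynomials in $H/h$ for the nodes $0,1,\dots,s-1$. After scaling, we obtain a basis of the Krylov space of the form
$$
\big((5,3)+O(1/h),\ 0\big),\qquad\big(O(V/h),\ e_i\big)\quad(1\le i<s).
$$
The vector $\omega-\nu$ lies in this space, and $H\omega$ is orthogonal to it. Also $\omega^{\mathsf T}H\omega\le\lambda_0^{\mathsf T}H\lambda_0=O(1)$, so the heads of $\omega$ and $H\omega$ are bounded. By orthogonality, the tail of $H\omega$ is $O(V/h)$. The head of $\omega$ tends to the Cauchy point for $\bar H$ from $(5,1)$. Thus
$$
\omega\to(5/2,\,-1/2,\,0),\qquad H\omega\to(3.3,\,-5.5,\,0).
$$

II. *A reflection and two columns*:
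Put
$$
d=\omega-\nu,\qquad\lambda_1=\omega-d/h,\qquad\rho=\|\lambda_1\|/\|\lambda_0\|,\qquad z=\lambda_0-\lambda_1/\rho .
$$
Then $\rho\to1/2$ and $z\to(0,2,0)$. Let $S$ be the reflection in the hyperplane orthogonal to $z$, so that $\lambda_1=\rho S\lambda_0$.

For $\gamma$ near 3, define
$$
q=(H-\gamma I)z,\qquad a=q/\sqrt{q^{\mathsf T}z},\qquad M=H-aa^{\mathsf T}.
$$
Since $Mz=\gamma z$, the matrices $M$ and $S$ commute.

The head of $q$ tends to $4\bar a+(0,6-2\gamma)$, and its tail is $O(V)$. The tails of $\lambda_0,\nu,\lambda_1,z,S\nu$, and $Sd$ are $O(V/h)$, so they contribute only $O(\tau)$ to inner products with $q$. Hence, as $\tau\to0$ and $\gamma\to3$, we have $q^{\mathsf T}z\to16$ and
$$
a^{\mathsf T}\nu\to0,\qquad a^{\mathsf T}\lambda_1\to-2,\qquad a^{\mathsf T}S\nu\to-4,\qquad a^{\mathsf T}Sd\to4 .\tag{5.1}
$$

For fixed $\gamma$, the product $q^{\mathsf T}\lambda_0$ tends to $6-2\gamma$, which changes sign at $\gamma=3$. Also $0<d^{\mathsf T}Hd=O(1)$. By the intermediate value theorem, we may choose $\gamma=3+o(1)$ so that
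$$
\rho\,(a^{\mathsf T}\lambda_0)(a^{\mathsf T}Sd)=d^{\mathsf T}Hd/h .\tag{5.2}
$$
In particular, $0<a^{\mathsf T}\lambda_0=O(1/h)$.

The leading block of $M$ tends to $\operatorname{diag}(1,3)$. The off-diagonal block is $O(V)$, and the trailing block is at least $(h-O(V^2))I$. Taking a Schur complement shows that $M\succeq\frac12I$ for small $\tau$. We use $M$, the columns $a$ and $Sa$, and $\delta=1/2$ in (4.1). Then $n=s+3$ and $\kappa=O(h)$.

III. *The iteration*:
At $\lambda_0$, the column $a$ is free. The column $Sa$ is bound, since $a^{\mathsf T}S\lambda_0=a^{\mathsf T}\lambda_1/\rho<0$. Thus
$$
f_{B_0}(\lambda)=\tfrac12\lambda^{\mathsf T}H\lambda+\tfrac12(a^{\mathsf T}S\lambda)_+^2 .
$$
By (5.1), the last term vanishes near $\nu$. Hence $\nu_1=\nu$ and $B_1=B_0$. The criterion (2.2) fails at $\nu$, since $\|H\nu\|\ge5$, $\theta\|a\|=O(1)$, and
$$
\theta\|\nabla f(\nu)\|\le\theta\|H\nu\|+\theta\|a\|\,|a^{\mathsf T}\nu|\le\|H\nu\|/\sqrt2+o(1).
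$$

Therefore $\omega_1=\omega$. Since $d^{\mathsf T}H\omega=0$, equation (5.2) says that $d^{\mathsf T}\nabla f_{B_1}(\lambda_1)=0$. So the line search gives $\nu_2=\lambda_1$. At this point,
$$
\nabla f_{B_1}(\lambda_1)=H\lambda_1+\rho(a^{\mathsf T}\lambda_0)Sa=H\omega+O(V/h),
$$
which has norm less than 7 for small $\tau$. On the other hand, $\nabla f(\lambda_1)=\rho Sg$ has norm at least $V/3=7/\theta$. Hence the algorithm restarts at $\lambda_1=\rho S\lambda_0$.

The function $f$ is homogeneous, and $S$ preserves $M$ and exchanges the two columns. The same iteration therefore repeats forever, with $\lambda_k=\rho^kS^k\lambda_0$. Fixing a small $\tau$ that depends only on $s$ gives $\kappa\le C_s\theta^{-2}$. □

In summary, DASA($s$) restarts finitely often on every proximal LP, from every starting point, if and only if $s\in\{1,\infty\}$ and $\theta\le1/\sqrt2$. For each other $s$, the threshold has order $\kappa^{-1/2}$. Theorem 4.1 and Proposition 5.1 also apply to the SSOR preconditioned iteration used in [8]. We have not settled the behavior of that iteration for $\kappa^{-1/2}\le\theta\le1/\sqrt2$, and we do not claim that the bound in Theorem 3.1 is tight in $n$ or $\kappa$.
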